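# Tight Approximation Thresholds for Deletion-Robust Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the optimum can a small summary retain when $d$ items of the data are deleted after the summary is built? We determine the answer for monotone submodular maximization under a cardinality constraint $k$, against an adversary who does not see the algorithm's random bits. Kazemi, Zadimoghaddam and Karbasi obtained a factor of $1/2-\delta$. Later work reached $0.514$ in polynomial time and $2/3$ in exponential time, with summaries of size at least proportional to $dk$. With summaries of size $O_\delta(k+d)$, we come within $\delta$ of (i) $\beta^*\approx0.5600$ when both the summary and the final solution are computed in polynomial time; (ii) $2-\sqrt2\approx0.5858$ when only the summary is; and (iii) $(1+1/e)/2\approx0.6839$ when computation is unrestricted. We also prove that none of the three constants can be improved.

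## 1. Introduction

Data summaries often outlive part of the data they describe. Users withdraw records, and features turn out to be inadmissible. If the full dataset is too large to revisit, a good solution must be recovered from what remains of the summary.

Kazemi et al. (2017) studied this task for a monotone submodular function. A first stage selects a core-set. Up to $d$ items are then deleted, and a second stage selects at most $k$ surviving items of the core-set. Their centralized algorithm (their Theorem 1) is a $(1/2-\delta)$-approximation that stores $O(k+d\log k/\delta^2)$ items. Feldman et al. (2020) passed the factor $1/2$, at the price of memory that is multiplicative in $d$ and $k$. This leaves two questions. Is that price necessary? And can an efficient algorithm reach the classical factor $1-1/e$? We show that both answers are negative.

**Our contributions:** Let
$$\beta^*=\frac{4e-5-\sqrt{8e^2-28e+25}}{2e}\approx0.5600,\qquad \alpha^*=\frac{1+1/e}{2}\approx0.6839 .$$
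The core-sets in the first two results have $O(k/\delta+d/\delta^3)$ elements.

- **Polynomial-time solution:** We give a $(\beta^*-\delta)$-approximation. With a different parameter, the same first stage produces a core-set that contains a $(2-\sqrt2-\delta)$-approximate solution (Theorem 1).
- **Unrestricted solution:** Every instance has a core-set that contains an $(\alpha^*-\delta)$-approximate solution (Theorem 2). The proof rests on a sharp inequality for decoupling two correlated random sets.
- **Hardness:** When $d$ is at least a large constant times $k$, beating $\beta^*$ or $2-\sqrt2$ in the respective setting requires exponentially many queries or a constant fraction of the data (Theorem 3). Beating $\alpha^*$ requires a core-set of size exponential in $\min\{k,d\}$ (Theorem 4).

Table 1 places these bounds next to earlier ones. For fixed $\delta$ our memory is optimal up to a constant, since any constant factor needs $\Omega(k+d)$ elements (Dütting et al., 2022).

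**Table 1:** Centralized algorithms for any number $d$ of deletions.

| Algorithm | Approx. | Core-set size | First / second stage |
|---|---|---|---|
| Kazemi et al. (2017) | $1/2-\delta$ | $O(k+d\log k/\delta^2)$ | poly / poly |
| Feldman et al. (2020) | $0.514$ | $O(dk)$ | poly / poly |
| Feldman et al. (2020) | $2/3-\delta$ | $O(dk\log k/\delta)$ | unrestricted |
| Theorem 1 | $\beta^*-\delta$ (tight) | $O(k/\delta+d/\delta^3)$ | poly / poly |
| Theorem 1 | $2-\sqrt2-\delta$ (tight) | $O(k/\delta+d/\delta^3)$ | poly / unrestricted |
| Theorem 2 | $\alpha^*-\delta$ (tight) | $O(k/\delta+d/\delta^3)$ | unrestricted |

## 2. Related Work

Without deletions, GREEDY achieves $1-1/e$ (Nemhauser et al., 1978), which is optimal for polynomially many queries (Nemhauser and Wolsey, 1978). Mirzasoleiman et al. (2017) handled $d$ deletions by keeping $d+1$ disjoint solutions. Feldman et al. (2020) applied this idea to two-player protocols to obtain the bounds in Table 1. They also showed that $1/2$ is optimal for small-memory streaming algorithms, so we consider only the centralized setting. Zhang et al. (2022) obtained a constant factor with memory linear in $k+d$ by sampling elements with probability inversely proportional to their marginal gain. Dütting et al. (2026) combined this sampling with GREEDY in a $(1/2-\delta)$-approximate dynamic algorithm. The preprocessing of Section 4.1 comes from these last two papers.

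The constant $2-\sqrt2$ is known from other models. It appears for randomized composable core-sets (Mirrokni and Zadimoghaddam, 2015) and in a streaming lower bound (Huang et al., 2022). Fu et al. (2026) proved that it is the polynomial-query threshold for maximization with constant recourse. One of their algorithms averages gradients over sampling scales, extending the non-oblivious local search of Filmus and Ward (2014). The case $T=\sqrt2$ of our Lemma 3 is a discrete counterpart of their guarantee.

These $2-\sqrt2$ guarantees treat the rest of the solution as given, whereas an efficient second stage has to find it. Mirrokni and Zadimoghaddam complete partial solutions greedily, as we do, and obtain $0.545$ in their distributed model. Our new ingredient is a potential that anticipates the loss of this completion.

The minimax step in Theorem 2 follows Dütting et al. (2025), who proved a tight factor of $2/3$ against unknown future insertions. Balkanski et al. (2026) use minimax duality for a known, nested sequence of futures. In our problem the scenarios are arbitrary, but they all belong to one submodular function. This is what allows a factor above $2/3$.

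Theorem 3 uses the linear and quadratic profiles of Huang et al. (2022) and Fu et al. (2026), together with the standard indistinguishability argument (Vondrák, 2013). The additional difficulty here is that the first stage may query the entire ground set.

## 3. Problem Definition

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $|V|=n$, and let $k,d\ge1$. We write $\Delta_f(a|A)=f(A\cup\{a\})-f(A)$. Algorithms access $f$ by value queries and use exact arithmetic. For $W,D\subseteq V$, put
$$\mathrm{val}(W,D)=\max_{B\subseteq W\setminus D,\ |B|\le k}f(B),\qquad \mathrm{OPT}_D=\mathrm{val}(V,D).$$
Fix a set $O_D^*$ that attains $\mathrm{OPT}_D$.

**Definition 1** (Kazemi et al., 2017) *A random set $W\subseteq V$ is an $(\alpha,d)$-robust randomized core-set if $\mathbb E[\mathrm{val}(W,D)]\ge\alpha\,\mathrm{OPT}_D$ for every fixed $D$ with $|D|\le d$.*

A two-stage algorithm first computes $W$. It then learns $D$ and outputs $B\subseteq W\setminus D$ with $|B|\le k$. It is an $\alpha$-approximation if $\mathbb E[f(B)]\ge\alpha\,\mathrm{OPT}_D$ for every fixed $D$ with $|D|\le d$. Bounds on sizes and queries refer to every outcome of the randomness.

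We use three standard facts about a nonnegative monotone submodular function $h$.

- **(F1)** Suppose GREEDY adds $b$ elements of a set $U$ to a set $J$, stopping early if $U$ is exhausted. The result has value at least $\frac1e h(J)+(1-\frac1e)h(J\cup R)$ for every $R\subseteq U$ with $|R|\le b$ (Nemhauser et al., 1978).
- **(F2)** The mean of $h$ over the $j$-element subsets of a set $A$ is concave in $j$, because expected gains decrease along a random ordering. In particular, a uniform $j$-subset has expected value at least $\frac j{|A|}h(A)$.
- **(F3)** Let $A_p$ contain each element of $A$ independently with probability $p$. Then $\mathbb E[h(A_p)]$ is concave in $p$, with derivative $\sum_{a\in A}\mathbb E[\Delta_h(a|A_p\setminus\{a\})]$ (Călinescu et al., 2011).

## 4. Robustness and Cardinality Constraint

Both of our constructions split $O_D^*$ into a part $R$ that is stored and a remainder $O$. The core-set must supply a substitute for $O$ that has about the same size and works well together with $R$. We first make the marginal gains small, so that a substitute tolerates a few deletions. We then construct substitutes in two different ways.

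Throughout this section, $\delta\in(0,1)$ and
$$\epsilon=\delta/9,\qquad \ell=\lfloor\epsilon k\rfloor,\qquad K=\{\min\{k,j(\ell+1)\}:j=0,1,2,\dots\}.$$
The set $K$ lists our guesses for $|O|$. It has at most $2/\epsilon$ members, and for every integer $s\in[0,k]$ it contains some $\kappa\in[s,s+\ell]$.

Our candidate solutions have at most $k+2\ell$ elements. To *trim* a set of more than $k$ elements is to replace it by a uniform $k$-subset. By (F2), trimming a candidate retains a $1-2\epsilon$ fraction of its value in expectation.

### 4.1 Removing Large Marginal Gains

ANCHOR runs $\ell$ steps of a randomized greedy algorithm. It keeps the chosen elements and only the last pool of candidates.

**Algorithm 1: ANCHOR**

1. Set $S_0=\emptyset$. For $j=0,\dots,\ell$:
   - Let $C_j$ consist of the $\lceil d/\epsilon\rceil$ elements of $V\setminus S_j$ with the largest gains $\Delta_f(\cdot|S_j)$. Let $\tau_j$ be the smallest of these gains.
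   - Pick $a_j\in C_j$ with probability proportional to $1/\Delta_f(a_j|S_j)$. If $\tau_j=0$, pick an element of gain zero instead.
   - Set $S_{j+1}=S_j\cup\{a_j\}$.
2. Return $S=S_\ell$, $C=C_\ell$ and $\tau=\tau_\ell$.

The last pick $a_\ell$ serves only the analysis. From now on we write
$$g(A)=f(S\cup A),\qquad \Lambda=f(S)-f(S\setminus D).$$
Every element outside $C$ has $g$-gain at most $\tau$ with respect to every set.

**Lemma 1** *For fixed $D$ with $|D|\le d$, we have $\mathbb E[\Lambda]\le2\epsilon\,\mathrm{OPT}_D$ and $\mathbb E[\tau]\le2\,\mathrm{OPT}_D/(\epsilon k)$. Moreover, for all $I\subseteq V\setminus C$ and $R\subseteq V$,*
$$f\big(((S\cup I)\setminus D)\cup R\big)\ge g(I\cup R)-\Lambda-\tau|I\cap D|.\tag{1}$$

**Proof** Let $w_j=\Delta_f(a_j|S_j)$. Given $S_j$, the product $\Pr[a_j=a]\,\Delta_f(a|S_j)$ is the same for all $a\in C_j$. Hence $\mathbb E[w_j\mathbf 1_{a_j\in D}]\le\epsilon\,\mathbb E[w_j]$. Submodularity and $\ell+1\le k$ give
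$$\sum_{j:a_j\notin D}w_j\le f(S_{\ell+1}\setminus D)\le\mathrm{OPT}_D .$$
Therefore $\mathbb E[\sum_{j=0}^\ell w_j]\le\mathrm{OPT}_D/(1-\epsilon)\le2\,\mathrm{OPT}_D$.

Submodularity also gives $\Lambda\le\sum_{j:a_j\in D}w_j$, which proves the first bound. The numbers $\tau_j$ are nonincreasing, so $\sum_jw_j\ge(\ell+1)\tau\ge\epsilon k\tau$. This proves the second bound.

For (1), start from $S\cup I\cup R$. Replacing $I$ by $I\setminus D$ loses at most $\tau|I\cap D|$. Then replacing $S$ by $S\setminus D$ loses at most $\Lambda$, by submodularity. ∎

### 4.2 Polynomial-Time Algorithm

For each guess $\kappa$ we build a set $A$ of $3\kappa$ elements. The substitute for $O$ is a uniform $\kappa$-subset $I$ of $A$. The second stage does not know $R$, so it completes $I$ greedily. By (F1), the quantity we need to make large is $\frac1e g(I)+(1-\frac1e)g(I\cup R)$. We design a local search for this combination.

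For a parameter $T\in[\sqrt2,3]$, define
$$\eta(T)=\frac{T^2-2}{(2T+3)(T-1)},\qquad \beta(T)=\frac{T+2}{2T+3}.$$
We use two values of $T$. The first is $\sqrt2$, for which $\eta=0$ and $\beta=2-\sqrt2$. The second is the positive root $T^*\approx2.6651$ of $(e-2)T^2-T-(2e-3)=0$, for which $\eta=1/e$ and $\beta=\beta^*$.

Let $\mu$ be the probability distribution with density
$$\frac{(T^2-2)\mathbf 1_{[0,1]}(t)+\mathbf 1_{[0,T]}(t)}{T^2+T-2}.$$
Let $A(t)$ contain each element of $A$ independently with probability $t/3$. The *score* of an element $a\notin C$ is
$$\phi(a|A)=\mathbb E_{t\sim\mu}\,\mathbb E\big[\Delta_g(a\,|\,A(t)\setminus\{a\})\big]\in[0,\tau].$$
Put $\xi=\epsilon^2\tau$. We call $A\subseteq U$ *stable in $U$* if $\phi(a'|A)\le\phi(a|A)+\xi$ for all $a\in A$ and $a'\in U\setminus A$.

Let $m=\lceil d/(\epsilon^2k)\rceil$ and $M=\ell+\lceil d/\epsilon\rceil+6km/\epsilon$. If $n\le M$, we store $V$ and run GREEDY in the second stage. Otherwise we use the following two procedures.

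**Algorithm 2: LOCAL-CORESET$(T)$**

1. Run ANCHOR.
2. For each $\kappa\in K$ and $i=1,\dots,m$:
   - Let $U=V\setminus(S\cup C\cup A_{\kappa,1}\cup\dots\cup A_{\kappa,i-1})$. Let $A$ be any $3\kappa$ elements of $U$.
   - If $\kappa>0$, run at most $\lceil12k/\epsilon^2\rceil$ rounds of the following. Estimate the scores of all elements of $U$ to within $\xi/8$ by sampling. If the estimate of some $a'\in U\setminus A$ exceeds that of some $a\in A$ by more than $\xi/2$, replace $a$ by $a'$. Otherwise stop.
   - Set $A_{\kappa,i}=A$.
3. Return $W=S\cup C\cup\bigcup_{\kappa,i}A_{\kappa,i}$, together with its parts.

**Algorithm 3: SAMPLE-AND-COMPLETE**

1. For each $\kappa\in K$ and $i=1,\dots,m$:
   - Draw a uniform $\kappa$-subset $I$ of $A_{\kappa,i}$, and set $J=(S\cup I)\setminus D$.
   - Use GREEDY to add $k-\kappa+\ell$ elements of $W\setminus D$ to $J$. Trim the result.
2. Return the best of these sets.

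**Theorem 1** *For every $\delta\in(0,1)$, the following hold.*

- *With $T=T^*$, Algorithms 2 and 3 form a $(\beta^*-\delta)$-approximation.*
- *With $T=\sqrt2$, Algorithm 2 returns a $(2-\sqrt2-\delta,d)$-robust randomized core-set.*
- *In both cases $|W|\le M=O(k/\delta+d/\delta^3)$.*
- *Both algorithms run in polynomial time. They make $O(n(k+d)\delta^{-9}\log(n/\delta))$ and $O(M^2)$ queries, respectively.*

**Proof** The case $n\le M$ is immediate, so assume $n>M$. We first show that the local search ends at stable sets.

**Lemma 2** *Use $O(\epsilon^{-4}\log(n/\epsilon))$ samples per estimate. Then, given any outcome of ANCHOR, with probability at least $1-\epsilon$ every $A_{\kappa,i}$ is stable in its set $U$.*

**Proof** If $\tau=0$, every set is stable, so let $\tau>0$. Each sample lies in $[0,\tau]$, and the number of estimates is polynomial in $n/\epsilon$. By Hoeffding's inequality, all estimates are accurate with probability at least $1-\epsilon$. Assume that they are. A round without a swap then certifies stability.

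To bound the number of swaps, consider the potential
$$\Phi(A)=\mathbb E_{t\sim\mu}\Big[\frac3t\big(\mathbb E[g(A(t))]-g(\emptyset)\big)\Big].$$
We have $\Phi(\emptyset)=0$, and $\Phi(A\cup\{a\})-\Phi(A)=\phi(a|A)$ for $a\notin A$. Thus $0\le\Phi(A)\le3\kappa\tau$ throughout the search. A swap increases $\Phi$ by
$$\phi(a'|A\setminus\{a\})-\phi(a|A)\ge\phi(a'|A)-\phi(a|A)>\xi/4 .$$
So there are fewer than $12k/\epsilon^2$ swaps, and some round has none. ∎

The next lemma shows that a stable set supplies a substitute for every $O$, whatever $R$ is.

**Lemma 3** *Let $A$ be stable in $U$ with $|A|=3\kappa$, and let $I$ be a uniform $\kappa$-subset of $A$. For all $O\subseteq U\setminus A$ with $|O|\le\kappa$ and all $R\subseteq V$,*
$$\eta(T)\,\mathbb E[g(I)]+(1-\eta(T))\,\mathbb E[g(I\cup R)]\ge\beta(T)\,g(O\cup R)-\kappa\xi .$$

**Proof** For $\kappa=0$ this follows from $1-\eta(T)\ge\beta(T)$. Let $\kappa>0$, and put
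$$v(t)=\mathbb E[g(A(t))],\qquad u(t)=\mathbb E[g(A(t)\cup R)].$$
For every $t$, monotonicity and submodularity give
$$g(O\cup R)\le u(t)+\sum_{a\in O}\mathbb E[\Delta_g(a|A(t))].$$
By (F3), the average score of the elements of $A$ is $\mathbb E_\mu[v'(t)]/\kappa$. By stability, each element of $O$ has score at most this average plus $\xi$. Averaging the last display over $t\sim\mu$ gives
$$g(O\cup R)-\kappa\xi\le\mathbb E_\mu[u(t)+v'(t)].$$
Now integrate $v'$, and use $v(0)\ge0$ and $v(T)\le u(T)$:
$$(T^2+T-2)\big(g(O\cup R)-\kappa\xi\big)\le(T^2-2)v(1)+\Big[(T^2-2)\int_0^1u+\int_0^Tu+u(T)\Big].$$
The bracket is the integral of $u$ against a nonnegative measure of total mass $T^2+T-1$. The first moment of this measure is
$$\frac{T^2-2}2+\frac{T^2}2+T=T^2+T-1,$$
so its mean is $1$. Since $u$ is concave by (F3), the bracket is at most $(T^2+T-1)u(1)$.

Divide by $2T^2+T-3=(2T+3)(T-1)$, and note that $T^2+T-2=(T+2)(T-1)$. We obtain
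$$\beta(T)\big(g(O\cup R)-\kappa\xi\big)\le\eta(T)v(1)+(1-\eta(T))u(1).$$
Finally, $\mathbb E|A(1)|=\kappa$. So (F2) and Jensen's inequality give $v(1)\le\mathbb E[g(I)]$ and $u(1)\le\mathbb E[g(I\cup R)]$. ∎

We return to the theorem. Fix $D$, and fix an outcome of the first stage in which all sets are stable. Let $R=O_D^*\cap W$ and $O=O_D^*\setminus W$. Choose $\kappa\in K$ with $|O|\le\kappa\le|O|+\ell$, so that $|R|\le k-\kappa+\ell$.

The sets $A_{\kappa,1},\dots,A_{\kappa,m}$ are disjoint. Hence one of them, say $A$, satisfies $|A\cap D|\le d/m\le\epsilon^2k$. Since $O$ avoids $W$, Lemma 3 applies to $A$. Apply (1) once with $R$ and once with $\emptyset$, and use $g(O\cup R)\ge\mathrm{OPT}_D$. For $J=(S\cup I)\setminus D$, this gives
$$\mathbb E_I\big[\eta(T)f(J)+(1-\eta(T))f(J\cup R)\big]\ge\beta(T)\,\mathrm{OPT}_D-\Lambda-2\epsilon^2k\tau .\tag{2}$$

If $T=T^*$, let $B$ be the greedy completion of $J$. If $T=\sqrt2$, let $B=J\cup R$. In both cases $B\subseteq W\setminus D$ and $|B|\le k+2\ell$. Also, $\mathbb E_I[f(B)]$ is at least the left side of (2); for $T=T^*$ this is (F1).

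Set $B=\emptyset$ if stability fails. Lemmas 1 and 2 now give
$$\mathbb E[f(B)]\ge\big((1-\epsilon)\beta(T)-2\epsilon-4\epsilon\big)\mathrm{OPT}_D .$$
After trimming, the factor is at least $\beta(T)-9\epsilon$. This proves the first two claims.

The size bound follows from $|K|\le2/\epsilon$. There are $m|K|=O(M/k)$ local searches, each with $O(k/\epsilon^2)$ rounds of at most $n$ estimates. The second stage makes $O(M/k)$ greedy runs of $O(kM)$ queries each. This gives the query bounds. ∎

The $0.514$-approximation of Feldman et al. (2020) also tolerates an adversary who inspects the core-set. With the same order of memory, our improvement extends to that adversary.

**Corollary 1** *There is a polynomial-time algorithm with $|W|=O(dk/\delta)$ whose first stage succeeds with probability at least $1-\delta$. On success, for all $D$ with $|D|\le d$ simultaneously, the second stage has expected value at least $(\beta^*-\delta)\mathrm{OPT}_D$.*

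**Proof** In place of ANCHOR, take $S=\emptyset$, let $C$ be the $d+1$ elements of largest gain, and let $\tau$ be their smallest gain. Then $\tau\le\mathrm{OPT}_D$ for every $D$. Use $m=d+1$ and $\xi=\epsilon\tau/k$, with correspondingly more rounds and samples. For each $\kappa$, some $A_{\kappa,i}$ now avoids $D$. The error term in (2) therefore becomes $\kappa\xi\le\epsilon\,\mathrm{OPT}_D$. ∎

### 4.3 Unrestricted Algorithm

By the minimax theorem, we may assume that $D$ is drawn from a known distribution. We store every element that is often optimal. As a substitute for the rest of $O_D^*$, we use the corresponding part of the optimum for an independent deletion set.

**Theorem 2** *For every $\delta\in(0,1)$, every instance has an $(\alpha^*-\delta,d)$-robust randomized core-set of size $O(k/\delta+d/\delta^3)$. Its distribution can be computed by a finite linear program.*

**Proof** The main step is to bound the cost of passing to an independent copy. We need an auxiliary sequence. Let $N$ be a Poisson variable of mean $1$, and set
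$$\pi_i=\mathbb E[(N-i+1)_+]=\frac1e\sum_{s\ge0}\frac{s+1}{(i+s)!}\qquad(i\ge0).$$
Then $\pi_0=2$, $\pi_1=1$ and $\pi_2=1/e$. Also $\pi_i-\pi_{i+1}=\Pr[N\ge i]$ and $0<\pi_{i+1}\le\pi_i/(i+1)$. The identity
$$\Pr[N\ge i]=\mathbb E[N\mathbf 1_{N\ge i+1}]=\pi_{i+1}+i\Pr[N\ge i+1]$$
yields the recurrence
$$\pi_i=(i+2)\pi_{i+1}-i\,\pi_{i+2}.\tag{3}$$

**Lemma 4** *Let $g$ be nonnegative, monotone and submodular on a finite ground set. Let $(R,O)$ be any random pair of sets, and let $O'$ be a copy of $O$ that is independent of $R$. Then $\mathbb E[g(R\cup O')]\ge\alpha^*\,\mathbb E[g(R\cup O)]$.*

**Proof** Write $\omega=\mathbb E[g(R\cup O)]$. Let $B$ be the union of $i$ copies of $R$ and $j$ copies of $O$, all mutually independent and independent of $(R,O)$. Put $F(i,j)=\mathbb E[g(B)]$.

For any sets $X$ and $Y$,
$$g(B\cup X\cup Y)\le g(B\cup X)+g(B\cup Y)-g(B).$$
Taking for $X,Y$ two fresh copies of $R$, or of $O$, shows that $F$ is concave in each argument. Taking $(X,Y)=(R,O)$ shows that $\omega\le F(i+1,j)+F(i,j+1)-F(i,j)$.

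Let $G(i,j)=\omega-\frac12(F(i,j)+F(j,i))$. This array is bounded, symmetric and convex in each argument. It satisfies $G(0,0)\le\omega$ and
$$G(i+1,j)+G(i,j+1)\le G(i,j).\tag{4}$$
We must show that $G(1,1)\le\frac12(1-1/e)\omega$.

*Choosing multipliers.* For $i\ge2$, let $\theta_i=1-(i-1)\pi_{i+1}/\pi_i\in[0,1]$. By (3), we have $\theta_2=e-2$ and
$$1-\theta_i=\frac{i-1}{i+1+\theta_{i+1}},\qquad\text{that is,}\qquad\theta_i=\frac{2+\theta_{i+1}}{i+1+\theta_{i+1}}.\tag{5}$$
It follows that $\theta_i\le3/(i+2)$ for all $i\ge2$. Using (5) again,
$$(i-2)\theta_{i+1}\le\frac{(i-2)(2+\theta_{i+2})}{i+2}\le\frac{2(i-2)+3}{i+2}\le2 .$$
By (5), the inequality $(i-2)\theta_{i+1}\le2$ is equivalent to $\theta_i\le2/i$.

*A backward recursion.* For $i\ge2$, let $\psi_i=G(i,i-1)-\theta_iG(i,0)$. Write $x=G(i,0)$ and $s=G(i,0)-G(i,1)$. By convexity, $G(i,i+1)=x-(i+1)s+w$ for some $w\ge0$. Convexity also gives
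$$G(i,i-1)\le\tfrac2iG(i,1)+\big(1-\tfrac2i\big)G(i,i+1)=x-(i-1)s+\big(1-\tfrac2i\big)w .$$
Using (5) and $\theta_i\le2/i$, we get
$$\psi_i\le(1-\theta_i)\big[x-(i+1+\theta_{i+1})s+w\big]=(1-\theta_i)\big[G(i,i+1)-\theta_{i+1}s\big]\le(1-\theta_i)\psi_{i+1}.$$
The last step uses symmetry and $s\ge G(i+1,0)$, which is (4). The sequence $\psi_i$ is bounded, and $\prod_{i=2}^r(1-\theta_i)\le\prod_{i=2}^r\frac{i-1}{i+1}$ tends to $0$. Hence $\psi_2\le0$.

*Conclusion.* By $\psi_2\le0$ and (4),
$$G(1,2)=G(2,1)\le(e-2)G(2,0)\le(e-2)\big(G(1,0)-G(1,1)\big).$$
Together with $2G(1,1)\le G(1,0)+G(1,2)$, this gives $G(1,1)\le(1-1/e)G(1,0)$. Finally, (4) gives $2G(1,0)\le G(0,0)\le\omega$. ∎

We now construct the core-set. We may assume $n\ge\ell+\lceil d/\epsilon\rceil$, since otherwise we store $V$. Consider the finite zero-sum game in which one player picks $W$ of the permitted size and the other picks $D$. The payoff is $\mathrm{val}(W,D)-(\alpha^*-\delta)\mathrm{OPT}_D$. By the minimax theorem, it suffices to find, for each distribution of $D$, an independent random $W$ with nonnegative expected payoff.

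Fix such a distribution, and let
$$H=\{a:\Pr[a\in O_D^*]>\epsilon^3k/d\}.$$
Then $|H|\le d/\epsilon^3$. Run ANCHOR and condition on its outcome. Define $R_D=O_D^*\cap(H\cup C)$ and $O_D=O_D^*\setminus(H\cup C)$. Let $\kappa(D)$ be the least member of $K$ that is at least $|O_D|$.

For each value $\kappa$ of positive probability, draw an independent set $I_\kappa$ from the law of $O_D$ given $\kappa(D)=\kappa$. Take
$$W=S\cup C\cup H\cup\bigcup_\kappa I_\kappa .$$
This set has size $O(k/\epsilon+d/\epsilon^3)$.

Given $D$, let $I=I_{\kappa(D)}$ and $B=((S\cup I)\setminus D)\cup R_D$. Then $B\subseteq W\setminus D$ and $|B|\le k+2\ell$. Applying Lemma 4 conditionally on each value of $\kappa(D)$ gives $\mathbb E[g(I\cup R_D)]\ge\alpha^*\mathbb E[\mathrm{OPT}_D]$. Since $O_D$ avoids $H$,
$$\mathbb E|I\cap D|=\sum_\kappa\sum_a\Pr[a\in D\mid\kappa(D)=\kappa]\,\Pr[a\in O_D,\ \kappa(D)=\kappa]\le|K|\,d\cdot\frac{\epsilon^3k}d\le2\epsilon^2k .$$
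Now apply (1) and average over ANCHOR. Lemma 1 gives $\mathbb E[f(B)]\ge(\alpha^*-6\epsilon)\mathbb E[\mathrm{OPT}_D]$. After trimming, the factor is at least $\alpha^*-8\epsilon\ge\alpha^*-\delta$. ∎

## 5. Hardness Results

We now show that the three constants are optimal. In these bounds, the second stage may use everything the first stage learned, and it may query $f$ on any subset of $V$.

### 5.1 Algorithms with Few Queries

Our instance hides the optimum $O\cup R$ in two steps. The set $O$ can be recognized only in the presence of many elements of a set $Y$. Before the deletion, $Y$ is hidden among decoys, and a query that contains much of $Y$ contains enough decoys to saturate the function. The adversary deletes the decoys, but by then $O$ has been discarded. The set $R$ remains hidden inside $Y$.

**Theorem 3** *For every $\delta\in(0,1)$ there are $c,c'>0$ such that the following holds whenever $k\ge c'$ and $d,n\ge c'k$. Consider an algorithm whose first stage makes at most $e^{ck}$ queries and stores at most $cn$ elements.*

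- *For some $f$ and $D$ with $|D|\le d$, we have $\mathbb E[\mathrm{val}(W,D)]\le(2-\sqrt2+\delta)\mathrm{OPT}_D$.*
- *Suppose that the second stage also makes at most $e^{ck}$ queries. Then for some $f$ and $D$ with $|D|\le d$, its output $B$ satisfies $\mathbb E[f(B)]\le(\beta^*+\delta)\mathrm{OPT}_D$.*

*In both cases $\mathrm{OPT}_D>0$.*

**Proof** Let $\epsilon=\delta/9$. For the first claim, take $T=\sqrt2$ and $\gamma=1/\epsilon$. For the second, take $T=T^*$ and $\gamma=2(e+T-1)/(T-1)^2$.

Let $\lambda=2/(T^2+2T+2)$. For $x\ge0$, define
$$\rho(x)=\begin{cases}\lambda(1+T-x)&x\le T,\\ \lambda e^{T-x}&x\ge T,\end{cases}\qquad z(x)=\frac\lambda2(T-x)_+^2,\qquad\sigma=\rho+z .$$
Then $\sigma(0)=1$ and $\sigma'=-\rho$. All three functions are convex, nonincreasing and $1$-Lipschitz, with values in $[0,1]$.

Choose an integer $L$ with $\sigma(L)\le\epsilon$ and $e^{-L}\le\epsilon$. Set
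$$\Gamma=\lceil2L/\epsilon\rceil,\qquad\kappa=\Big\lfloor\frac{\gamma k}{1+\gamma}\Big\rfloor,\qquad b=\Big\lfloor\frac k{1+\gamma}\Big\rfloor .$$
Partition $V$ into $X$ and $Z$ with $|Z|=\Gamma^2b$. For large $c'$, we have $|Z|\le d$ and $|X|\ge\max\{\Gamma\kappa,n/2\}$.

Draw a uniform $\kappa$-subset $O\subseteq X$. Independently, draw a uniform $\Gamma b$-subset $Y\subseteq Z$, and then a uniform $b$-subset $R\subseteq Y$. The deleted set is $D=Z\setminus Y$.

For $B\subseteq V$, define the normalized counts
$$x=\frac{|B\cap(X\setminus O)|}\kappa,\quad o=\frac{|B\cap O|}\kappa,\quad y=\frac{|B\cap(Z\setminus R)|}b,\quad r=\frac{|B\cap R|}b .$$
The totals $s=x+o$ and $t=y+r$ do not depend on the hidden sets. Define
$$\begin{aligned}
P(B)&=\int_o^{1+\epsilon}\rho(x+\min\{w,\epsilon\})\,dw, & Q(B)&=\max\big\{\epsilon,\ e^{-|B\cap D|/b-\min\{|B\cap Y|/b,\ \epsilon\}}\big\},\\
P'(B)&=z(x+\epsilon), & Q'(B)&=\max\Big\{\epsilon,\ \int_r^{1+\epsilon}e^{-y-\min\{w,\epsilon\}}\,dw\Big\},
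\end{aligned}$$
and let $\bar Q(B)=\max\{\epsilon,e^{-t}\}$. The hard function $f$ and two reference functions are
$$f=1-\max\{\epsilon,PQ+P'Q'\},\qquad f_1=1-\max\{\epsilon,PQ+P'\bar Q\},\qquad f_0=1-\max\{\epsilon,\sigma(s)\bar Q\}.$$
The function $f_1$ does not depend on $R$, and $f_0$ depends on none of $O$, $Y$ and $R$.

**Lemma 5** *The functions $f$, $f_1$ and $f_0$ are nonnegative, monotone and submodular. For $f$, we have $\mathrm{OPT}_D=1-\epsilon$.*

**Proof** Call a set function $h$ *residual* if $h$ and all its decrements $h(B)-h(B\cup\{a\})$ are nonnegative and nonincreasing in $B$. Sums of residual functions are residual. So are products, because a decrement of $h_1h_2$ equals
$$\big(h_1(B)-h_1(B\cup\{a\})\big)h_2(B)+h_1(B\cup\{a\})\big(h_2(B)-h_2(B\cup\{a\})\big).$$
The function $\max\{\epsilon,h\}$ is residual too, since its decrement is the minimum of the decrement of $h$ and $(h(B)-\epsilon)_+$.

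A nonnegative, convex, nonincreasing function of a single count is residual. With the closure properties, this covers $P'$, $Q$, $\bar Q$ and $\sigma(s)$.

Now consider $P$. Adding an element of $O$ removes the part of the integral over $[o,o+1/\kappa]$, and this part is nonincreasing in $x$ and $o$. Adding an element of $X\setminus O$ gives a decrement that is nonincreasing in $x$ because $\rho$ is convex. It is nonincreasing in $o$ because its integrand is nonnegative. So $P$ is residual, and the same argument applies to $Q'$. Hence $f$, $f_1$ and $f_0$ are monotone and submodular.

From the definitions and $\sigma'=-\rho$, we have
$$o\le\epsilon\Rightarrow P+P'=\sigma(s),\qquad r\le\epsilon\Rightarrow Q'=\bar Q,\qquad|B\cap Y|\le\epsilon b\Rightarrow Q=\bar Q .\tag{6}$$
In particular, all three functions vanish at $\emptyset$, so they are nonnegative.

The set $O\cup R$ is feasible and avoids $D$. At this set, $PQ+P'Q'\le\epsilon\rho(\epsilon)+\epsilon z(\epsilon)\le\epsilon$. So $f(O\cup R)=1-\epsilon$, which is the maximum of $f$. ∎

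**Lemma 6** *Let $\zeta=\exp(-\epsilon^2\min\{\kappa,b\}/(2L))$, and fix $B\subseteq V$. Given any $O$ and $Y$, we have $\Pr_R[f(B)\ne f_1(B)]\le\zeta$. Also, $\Pr_{O,Y}[f_1(B)\ne f_0(B)]\le2\zeta$.*

**Proof** Let $j\in\{\kappa,b\}$. A fixed set of at most $Lj$ elements meets a uniform subset of density at most $1/\Gamma$ in at most $\epsilon j/2$ elements on average. By Hoeffding's (1963) inequality for sampling without replacement, the intersection exceeds $\epsilon j$ with probability at most $\exp(-2(\epsilon j/2)^2/(Lj))\le\zeta$.

Fix $B'\subseteq B\cap Z$ of size $\min\{|B\cap Z|,Lb\}$. Except with probability $\zeta$, we have $|B'\cap R|\le\epsilon b$, and then $Q'(B')=\bar Q(B')$ by (6). If $B'=B\cap Z$, this says $Q'(B)=\bar Q(B)$. Otherwise both functions have reached their minimum $\epsilon$ at $B'$, so again $Q'(B)=\bar Q(B)$. This proves the first claim.

The same argument with $Y$ gives $Q(B)=\bar Q(B)$, except with probability $\zeta$. With $O$ and a subset of $B\cap X$ of size $\min\{|B\cap X|,L\kappa\}$, it gives $\max\{\epsilon,P+P'\}=\max\{\epsilon,\sigma(s)\}$ at $B$, except with probability $\zeta$. Since $\bar Q\le1$, these two equalities imply $f_1(B)=f_0(B)$. ∎

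Fix the random bits of the algorithm, and let $W_0$ be its core-set on $f_0$. Consider three events.

1. The first stage on $f_1$ returns $W_0$. The queries made on $f_0$ are fixed sets, so by Lemma 6 this fails with probability at most $2e^{ck}\zeta$.
2. We have $|W_0\cap O|\le\epsilon\kappa$. By Markov's inequality, this fails with probability at most $2c/\epsilon$.
3. The first stage runs identically on $f$ and $f_1$. For the second claim, we also require that the second stage does, and that $f$ and $f_1$ agree on its output. Given $O$ and $Y$, the whole run on $f_1$ is fixed. So this fails with probability at most $(2e^{ck}+1)\zeta$.

For small $c$ and large $c'$, all three events hold with probability at least $1-\epsilon$. Assume that they do. Every $B\subseteq W\setminus D$ then has $o\le\epsilon$ and $B\cap D=\emptyset$, so
$$P(B)\ge\rho(s+\epsilon),\qquad P'(B)\ge z(s+\epsilon),\qquad Q(B)\ge1-\epsilon .$$
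Suppose also that $|B|\le k$. Put $\bar s=(1+\gamma)|B\cap X|/(\gamma k)$ and $\bar t=(1+\gamma)|B\cap Z|/k$. Then $\gamma\bar s+\bar t\le1+\gamma$. For large $k$, we also have $s\le\bar s+\epsilon$ and $t\le\bar t+\epsilon$. Hence
$$P(B)Q(B)\ge\rho(\bar s)-3\epsilon,\qquad P'(B)\bar Q(B)\ge e^{-\bar t}z(\bar s)-3\epsilon .\tag{7}$$

For the first claim, $\bar s\le1+\epsilon$ and $\rho(1)=\sqrt2-1$. So every such $B$ has $f(B)\le2-\sqrt2+4\epsilon$. For the second claim, we must show that no division of the budget between $X$ and $Z$ beats $\beta^*$.

**Lemma 7** *Let $T=T^*$ and $\gamma=2(e+T-1)/(T-1)^2$. If $s,t\ge0$ and $\gamma s+t\le1+\gamma$, then $\rho(s)+e^{-t}z(s)\ge1-\beta^*$.*

**Proof** We may take $t=1+\gamma(1-s)$, with $0\le s\le1+1/\gamma$. On this interval,
$$\gamma(T-s)\ge\gamma(T-1)-1=1+\frac{2e}{T-1}>4 .$$
In particular $s<T$, so the function to be minimized is
$$h(s)=\lambda(1+T-s)+\frac\lambda{2e}e^{\gamma(s-1)}(T-s)^2 .$$
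Its second derivative has the sign of $\gamma^2(T-s)^2-4\gamma(T-s)+2$, which is positive. The choice of $\gamma$ gives $h'(1)=0$, so the minimum is at $s=1$. Substituting $1/e=\eta(T)$,
$$h(1)=\frac\lambda2\cdot\frac{2T(2T+3)+(T^2-2)(T-1)}{2T+3}=\frac\lambda2\cdot\frac{(T+1)(T^2+2T+2)}{2T+3}=\frac{T+1}{2T+3}=1-\beta^* .$$
∎

By (7) and Lemma 7, the output satisfies $f(B)=f_1(B)\le\beta^*+6\epsilon$.

In both claims, the expected value over the instance and the random bits is therefore at most $\beta(T)+7\epsilon$. This is at most $(\beta(T)+\delta)(1-\epsilon)$. Some fixed choice of $O$, $Y$ and $R$ satisfies the same bound. ∎

### 5.2 Unrestricted Algorithms

We first build a function for which Lemma 4 is asymptotically tight. We then combine many copies of it, so that a small deletion set selects one of exponentially many optimal solutions.

**Theorem 4** *For every $\delta\in(0,1)$ there are $c,c'>0$ such that, whenever $\min\{k,d\}\ge c'$, some instance has no $(\alpha^*+\delta,d)$-robust randomized core-set of size at most $e^{c\min\{k,d\}}$.*

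**Proof** Define a symmetric array by
$$G(i,j)=\tfrac12(\pi_i-j\pi_{i+1})\qquad(0\le j\le i).$$
By (3), the same formula is valid for $j=i+1$. Note that $G(0,0)=1$ and $G(1,1)=1-\alpha^*$. Write $\nabla(i,j)=G(i,j)-G(i,j+1)$.

Let $\epsilon=\delta/7$ and $q=\lceil1/\epsilon\rceil$. Define $h$ on the subsets of $\{r_1,\dots,r_q,o_1,\dots,o_q\}$ as follows. If $B$ contains a pair $\{r_a,o_a\}$, then $h(B)=1$. Otherwise $h(B)=1-G(i,j)$, where $B$ has $i$ elements of type $r$ and $j$ of type $o$.

**Lemma 8** *The function $h$ is monotone and submodular, with values in $[0,1]$.*

**Proof** We have
$$2\nabla(i,j)=\begin{cases}\pi_{i+1}&j\le i,\\ \Pr[N\ge j]-i\Pr[N\ge j+1]&j\ge i.\end{cases}$$
Each expression is nonincreasing in both arguments on its region. For the second, this uses $\Pr[N=j]=(j+1)\Pr[N=j+1]$. The regions share the diagonal, so $\nabla$ is nonincreasing everywhere. It is positive for $i\ge j$, and hence positive everywhere.

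Thus $G$ is nonincreasing in both arguments. It tends to $0$ as $i\to\infty$, so $0\le G\le1$. Moreover, $G(i+1,j)\le\nabla(i,j)$. This is inequality (4), which is symmetric in $i$ and $j$, and for $j\le i$ it reads $\pi_{i+1}-j\pi_{i+2}\le\pi_{i+1}$.

Now consider the gain of $o_a\notin B$. If $B$ has no pair, the gain is $\nabla(i,j)$ when $r_a\notin B$, and $G(i,j)$ when $r_a\in B$. If $B$ has a pair, the gain is $0$. By the properties above, the gain is nonnegative and never increases as $B$ grows. The elements $r_a$ are symmetric. ∎

Let $m=\lfloor\min\{\epsilon k,d/q\}\rfloor$ and $\kappa=k-m$, so that $k/\kappa\le1+2\epsilon$. The ground set is the disjoint union of $Z=[m]\times[q]$ and $X=[q]^m\times[\kappa]$.

For $B\subseteq V$ and $j\in[m]$, form a random set $B^j$. It contains $r_a$ exactly when $(j,a)\in B$. It contains each $o_a$ independently, with probability
$$x_{j,a}=\min\big\{1,\ |\{(w,i)\in B\cap X:w_j=a\}|/\kappa\big\}.$$
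Set $f(B)=\frac1m\sum_j\mathbb E[h(B^j)]$. In each summand, the gain of an element is the increase of one inclusion probability times an expected marginal gain of $h$. Both factors are nonnegative and nonincreasing in $B$. So $f$ is monotone and submodular.

For a uniform word $w\in[q]^m$, delete $D=\{(j,a):a\ne w_j\}$. Then $|D|\le d$. The set $(Z\setminus D)\cup(\{w\}\times[\kappa])$ has $k$ elements and shows that $\mathrm{OPT}_D=1$.

Fix $W$ with $|W|\le e^{\epsilon^2m}$. By Hoeffding's inequality, a fixed word agrees with $w$ in more than $2\epsilon m$ positions with probability at most $e^{-2\epsilon^2m}$. For large $m$, with probability at least $1-\epsilon$ this happens for no element of $W\cap X$. In that event, every $B\subseteq W\setminus D$ with $|B|\le k$ satisfies
$$\frac1m\sum_jx_{j,w_j}\le2\epsilon k/\kappa\le4\epsilon .$$

Let $J_j$ count the elements $o_a\in B^j$ with $a\ne w_j$, so that $\mathbb E[J_j]\le1+2\epsilon$. The only possible element of type $r$ in $B^j$ is $r_{w_j}$. Since $G(1,\cdot)$ is convex,
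$$h(B^j)\le\mathbf 1[o_{w_j}\in B^j]+1-G(1,J_j)\le\mathbf 1[o_{w_j}\in B^j]+\alpha^*+(J_j-1)\nabla(1,1).$$
As $\nabla(1,1)=1/(2e)$, we get $f(B)\le\alpha^*+5\epsilon$.

Therefore $\mathbb E_w[\mathrm{val}(W,D)]\le\alpha^*+6\epsilon<\alpha^*+\delta$ for every such $W$. Averaging over a random $W$ shows that some fixed $w$ violates Definition 1. Since $m=\Omega_\delta(\min\{k,d\})$, the theorem follows. ∎

## 6. Conclusion

For centralized deletion-robust maximization under a cardinality constraint, the optimal factor is $\beta^*\approx0.5600$ when both stages are efficient, $2-\sqrt2$ when only the first is, and $(1+1/e)/2$ when neither has to be. A core-set of size linear in $k+d$ comes arbitrarily close to each factor.

Three questions remain. We have not optimized the dependence on $\delta$, which is worse than that of Kazemi et al. (2017). Theorem 3 needs $d$ to be at least a large constant times $k$, so better efficient guarantees may exist for fewer deletions. Finally, our linear-size core-sets assume an adversary who does not see them, and we do not know whether the memory in Corollary 1 can be reduced to $O_\delta(k+d)$.
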